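\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\ecc}{ecc}

\title{An elementary proof of the error bound for Wasserstein contractive
adaptive increasingly rare MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the mean squared error bound of Hofstadler and Rudolf
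for adaptive increasingly rare Markov chain Monte Carlo with simultaneously
Wasserstein contractive kernels. It consists of expanding a square and an
induction over the adaptation times, and uses neither Poisson's equation nor
martingales nor regeneration. The resulting estimate has a smaller numerical
constant and needs no assumption on the coarse diffusion coefficient. We also
correct the contraction constant in the original statement.
\end{abstract}

\section{Introduction}

Many problems in computational statistics reduce to evaluating an expectation
\[
\pi(h):=\int_{\cX}h(x)\,\pi(\dd x)
\]
under a distribution $\pi$ from which we cannot sample directly. Often the
sampler one would like to use depends on an unknown element $z^*$ of a
parameter space $\cZ$.

\begin{example}[Unknown parameters]
In the adaptive Metropolis algorithm of \cite{HST01}, $z^*$ is the covariance
matrix of $\pi$. Replacing it by a guess $z$ changes the transition kernel, but
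the invariant distribution $\pi_z$ is still $\pi$. For a doubly intractable
posterior, see \cite[Section~4]{HR26}, $z^*$ is the partition function of the
likelihood. There $\pi_{z^*}=\pi$, while a guess $z$ usually gives
$\pi_z\neq\pi$.
\end{example}

Adaptive Markov chain Monte Carlo (MCMC) generates states $X_n$ together with
guesses $Z_n$ of $z^*$. In the adaptive increasingly rare (AIR) variant, due to
\cite{CLR18}, the guess is frozen during epochs of growing length. For the
estimator $\widehat\pi_n(h):=\frac1n\sum_{j=1}^nh(X_j)$, Hofstadler and Rudolf
\cite[Theorem~3.1]{HR26} showed that simultaneous Wasserstein contractivity of
the kernels gives a mean squared error of order $1/n$, up to a bias term.

Our purpose is to prove their theorem in a simpler way. We obtain it in the
form
\[
\E\vert\widehat\pi_n(h)-\pi_{z^*}(h)\vert^2
\le\frac{3\norm{h}_\rho^2}{n}\big(2\Gamma^2\kappa+B(m)\big),
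\]
see Theorem~\ref{thm:main}. Here $\Gamma$ measures the contraction, $\kappa$ is
a second moment of the eccentricity and $B(m)$ is the bias term of \cite{HR26}.
The original bound has $\Gamma^2\Lambda+4\Gamma^2\kappa$ in place of
$2\Gamma^2\kappa$, where $\Lambda$ controls the coarse diffusion coefficient. We
recover it in Corollary~\ref{cor:HR}. The explicit value given to $\Gamma$ in
\cite{HR26} is too small for some choices of the contraction parameters, and
Section~\ref{sec:comparison} explains the necessary correction.

The idea is the following. By contractivity, the conditional expectation of the
centered sum over the rest of an epoch is bounded in $L^2$, however long the
epoch is. When we add an epoch and expand the square, this one bound controls
both the second moment of the new part and its correlation with the entire past.
An induction finishes the proof.

We now relate this to earlier work. Mean squared error rates for AIR algorithms
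with a fixed target were derived in \cite{CLR18} by regeneration, under drift
and minorization conditions. The observation that the process is conditionally a
Markov chain during each epoch comes from that paper. The analyses in
\cite{HLRR24,LV24,HR26} follow the approach of \cite{AM06} through Poisson's
equation. In particular, \cite{HR26} takes existence, Lipschitz continuity and
growth of the solutions from \cite{Hof26}, builds a martingale from them, bounds
its increments by the coarse diffusion coefficient, and estimates a telescoping
remainder separately. None of these steps occurs below.

The tools we do use are classical. Measuring the distance to equilibrium by the
eccentricity is standard for contractive chains, see \cite{JO10} and the proof
of \cite[Proposition~3.3]{HLRR24}. Pairing each term of a sum with the
conditional expectation of the later terms is a familiar device for dependent
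sequences, see e.g.\ \cite{DR00}. The bias is treated as in \cite{HR26}. Our
contribution is to apply the pairing one epoch at a time, which leads to the
recursion \eqref{eq:recursion}.

Section~\ref{sec:prelim} fixes the notation and the assumptions.
Section~\ref{sec:mse} states the error bound and compares it with that of
\cite{HR26}. The complete proof is in Appendix~\ref{app:proof}.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{HR26}. The state space $\cX$ is Polish and
carries its Borel $\sigma$-algebra, and $\cZ$ is a measurable space. For each
$z\in\cZ$ we are given a probability measure $\pi_z$ and a Markov kernel $K_z$
on $\cX$, such that $z\mapsto\pi_z(A)$ and $(z,x)\mapsto K_z(x,A)$ are
measurable for all Borel sets $A$. For a Markov kernel $P$ and a probability
measure $\mu$ we abbreviate $Pf(x)=\int f(y)P(x,\dd y)$ and
$\mu P=\int P(x,\cdot)\,\mu(\dd x)$.

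\subsection{Adaptive increasingly rare MCMC}

The adaptation times are $t_k=k(k+1)/2$ for $k\in\N$. We call
$\{t_k,\dots,t_{k+1}-1\}$ the $k$-th \emph{epoch}; it has $k+1$ elements. The
initial pair $(X_0,Z_0)$ may have any distribution.

\begin{alg}\label{alg:air}
For $j=0,1,2,\dots$ do the following:
\begin{enumerate}
\item Given the history up to time $j$, draw $X_{j+1}\sim K_{Z_j}(X_j,\cdot)$.
\item \textbf{If} $j+1$ is an adaptation time, \textbf{then} draw $Z_{j+1}$ from
an arbitrary transition kernel depending on $X_0,\dots,X_{j+1},Z_0,\dots,Z_j$.
\textbf{Else} put $Z_{j+1}=Z_j$.
\end{enumerate}
\end{alg}

Let $\cF_i=\sigma(X_0,\dots,X_i,Z_0,\dots,Z_i)$. If $i\le j$ lie in the same
epoch, then all transitions between these two times use the kernel $K_{Z_i}$.
Hence, by the tower property,
\begin{equation}\label{eq:markov}
Z_j=Z_i\qquad\text{and}\qquad
\mathbb{P}(X_j\in\cdot\mid\cF_i)=K_{Z_i}^{j-i}(X_i,\cdot).
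\end{equation}
This is the only property of the algorithm that we need.

\subsection{Wasserstein distance and contraction}

Fix a lower semi-continuous metric $\rho$ on $\cX$ and write $\norm{h}_\rho$ for
the Lipschitz constant of $h\colon\cX\to\R$ with respect to $\rho$. The
Wasserstein distance $W(\mu,\nu)$ is the infimum of $\int\rho\,\dd\xi$ over all
couplings $\xi$ of $\mu$ and $\nu$. The contraction coefficient of a Markov
kernel $P$ is
\[
\tau(P):=\sup_{x\ne y}\frac{W(P(x,\cdot),P(y,\cdot))}{\rho(x,y)},
\]
so that $\tau(P^0)=1$. Its two basic properties are
\begin{equation}\label{eq:dobrushin}
\tau(PP')\le\tau(P)\,\tau(P')\qquad\text{and}\qquad
W(\mu P,\nu P)\le\tau(P)\,W(\mu,\nu),
\end{equation}
for Markov kernels $P,P'$ and probability measures $\mu,\nu$ for which the
factors on the right are finite, see \cite[Propositions~14.3 and~14.4]{Dob96}.
As in \cite{JO10}, the \emph{eccentricity} is
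\[
\ecc_z(x):=\int_{\cX}\rho(x,y)\,\pi_z(\dd y)=W(\delta_x,\pi_z).
\]

\subsection{Assumptions on the AIR algorithm}

The condition on the kernels is that of \cite[Definition~2.5]{HR26}.

\begin{defi}\label{def:contr}
The family $(K_z)_{z\in\cZ}$ is \emph{simultaneously Wasserstein contractive}
with parameters $C\in(0,\infty)$, $\tau\in[0,1)$ and $\ell\in\N$ if
\[
\pi_zK_z=\pi_z,\qquad\tau(K_z)\le C,\qquad\tau(K_z^\ell)\le\tau
\qquad\text{for all }z\in\cZ.
\]
\end{defi}

For such a family \eqref{eq:dobrushin} gives
$\tau(K_z^{q\ell+s})\le\tau^qC^s$ for $q,s\in\N_0$, and therefore
\begin{equation}\label{eq:Gamma}
\Gamma:=\sup_{z\in\cZ}\sum_{r=0}^\infty\tau(K_z^r)
\le\frac{1+C+\dots+C^{\ell-1}}{1-\tau}<\infty.
\end{equation}
Our only condition on the process is
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{j\in\N}\E\big[\ecc_{Z_j}(X_j)^2\big]<\infty.
\end{equation}

\section{Mean squared error bounds}\label{sec:mse}

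Fix $z^*\in\cZ$. For $n\in\N$ let $m=m(n)$ be the index of the epoch containing
$n$, that is, $t_m\le n<t_{m+1}$. In particular $m^2\le2n$. The bias term is
\[
B(m):=\sum_{k=1}^m(k+1)\sup_{\norm{g}_\rho\le1}
\E\vert\pi_{Z_{t_k}}(g)-\pi_{z^*}(g)\vert^2,
\]
where $g$ is understood to be $\pi_z$-integrable for all $z\in\cZ$.

\subsection{Main results}

\begin{thm}\label{thm:main}
Let $(X_n,Z_n)_{n\in\N_0}$ be generated by Algorithm~\ref{alg:air} from a
simultaneously Wasserstein contractive family, and suppose that
\eqref{eq:kappa} holds. If $h\colon\cX\to\R$ is $\pi_z$-integrable for all
$z\in\cZ$ and $\norm{h}_\rho<\infty$, then for every $n\in\N$
\[
\E\vert\widehat\pi_n(h)-\pi_{z^*}(h)\vert^2
\le\frac{\norm{h}_\rho^2}{n}\Big(2\Gamma\sqrt\kappa+\sqrt{B(m)}\Big)^2
\le\frac{3\norm{h}_\rho^2}{n}\big(2\Gamma^2\kappa+B(m)\big).
\]
\end{thm}

When the kernels share their invariant distribution we have $B(m)=0$, and the
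first inequality reads as follows.

\begin{cor}\label{cor:unbiased}
If, in the situation of Theorem~\ref{thm:main}, $\pi_z=\pi$ for all $z\in\cZ$,
then
\[
\E\vert\widehat\pi_n(h)-\pi(h)\vert^2
\le\frac{4\Gamma^2\kappa\,\norm{h}_\rho^2}{n}.
\]
\end{cor}

\begin{rem}
The stereographic and normalizing flow samplers in \cite[Section~3.2]{HR26} are
analyzed with the trivial metric $\rho(x,y)=\mathbf{1}_{\{x\ne y\}}$. In that
case $\kappa\le1$ and we can take $C=1$. Corollary~\ref{cor:unbiased} then
bounds the mean squared error by $4\ell^2(\sup h-\inf h)^2/((1-\tau)^2n)$.
\end{rem}

\subsection{Comparison with the original bound}\label{sec:comparison}

Theorem~3.1 of \cite{HR26} is formulated with the quantities
\begin{align*}
\bar\kappa&:=\sup_{j,k\in\N_0}\E\big[\ecc_{Z_j}(X_k)^2\big],\\
\Lambda&:=\sup_{j,k\in\N_0}\E\int_{\cX}\int_{\cX}\rho(x,y)^2\,
K_{Z_j}(X_k,\dd x)\,K_{Z_j}(X_k,\dd y),
\end{align*}
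both of which are finite there. Since $\kappa\le\bar\kappa$, its setting is
covered by Theorem~\ref{thm:main}. Its conclusion is
\begin{equation}\label{eq:HR}
\E\vert\widehat\pi_n(h)-\pi_{z^*}(h)\vert^2
\le\frac{3\norm{h}_\rho^2}{n}\big(G^2\Lambda+4G^2\bar\kappa+B(m)\big)
\end{equation}
with $G=C^\ell/(1-\tau)$.

\begin{cor}\label{cor:HR}
In the situation of Theorem~\ref{thm:main}, inequality \eqref{eq:HR} holds for
every $G\ge\Gamma/\sqrt2$. In particular, it holds
\begin{itemize}
\item[(a)] with $G=(1+C+\dots+C^{\ell-1})/(1-\tau)$, for all parameters in
Definition~\ref{def:contr};
\item[(b)] with $G=C^\ell/(1-\tau)$ if $C\ge2$, or if $\ell=1$ and $C\ge1$.
\end{itemize}
\end{cor}

\begin{proof}
We have $2\Gamma^2\kappa\le4G^2\bar\kappa$ and $\Lambda\ge0$, which gives the
first claim. Part (a) follows from \eqref{eq:Gamma}. So does (b), since there
$1+C+\dots+C^{\ell-1}\le C^\ell$.
\end{proof}

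The parameter $C$ is only an upper bound and may always be raised to $2$, so (b)
applies to every simultaneously Wasserstein contractive family. Some restriction
on $C$ in (b) is unavoidable, even without adaptation.

\begin{example}\label{ex:counter}
Let $\ell\ge14$, equip $\cX=\{0,\dots,\ell\}$ with the trivial metric and let
$\cZ=\{z^*\}$. Start at $X_0=\ell$ and move deterministically from $x$ to
$\max\{x-1,0\}$, so that $\pi_{z^*}=\delta_0$. Then $\tau(K_{z^*}^r)$ equals $1$
for $r<\ell$ and $0$ for $r\ge\ell$. Thus $C=1$ and $\tau=0$ are admissible,
$\ell$ is minimal, and $C^\ell/(1-\tau)=1$, whereas $\Gamma=\ell$. Moreover,
$\Lambda=B(m)=0$ and $\bar\kappa=1$. For $h(x)=\mathbf{1}_{\{x\ne0\}}$ and
$n=\ell-1$ the left side of \eqref{eq:HR} is $1$, but with $G=1$ the right side
is $12/(\ell-1)<1$.
\end{example}

\begin{rem}
In \cite{HR26} the constant $G$ enters as a bound for the solutions of Poisson's
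equation, quoted from \cite[Theorem~3.4]{Hof26}. The current version of that
theorem has the constant $\sum_{r\ge0}\tau(K_z^r)$. So $\Gamma$ from
\eqref{eq:Gamma} is also the quantity on which the original argument depends.
\end{rem}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The claim is trivial for constant $h$, so by scaling we may assume
$\norm{h}_\rho=1$. Put
\[
c:=\Gamma\sqrt\kappa\qquad\text{and}\qquad f_j:=h(X_j)-\pi_{Z_j}(h).
\]
The $f_j$ are square integrable, because $\vert f_j\vert\le\ecc_{Z_j}(X_j)$.
Contractivity is used only in the following lemma.

\begin{lem}\label{lem:tail}
If $i\le b$ lie in the same epoch, then
$\E\big\vert\E[f_i+\dots+f_b\mid\cF_i]\big\vert^2\le c^2$.
\end{lem}

\begin{proof}
Let $r\in\N_0$ and $\ecc_z(x)<\infty$. Invariance of $\pi_z$ and
\eqref{eq:dobrushin} give $W(K_z^r(x,\cdot),\pi_z)\le\tau(K_z^r)\ecc_z(x)$.
Integrating $\vert h(y)-h(y')\vert\le\rho(y,y')$ against couplings of these two
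measures, we see that $K_z^rh(x)$ exists and
\[
\vert K_z^rh(x)-\pi_z(h)\vert\le\tau(K_z^r)\ecc_z(x).
\]
Hence, by \eqref{eq:markov}, almost surely
\[
\big\vert\E[f_i+\dots+f_b\mid\cF_i]\big\vert
=\Big\vert\sum_{r=0}^{b-i}\big(K_{Z_i}^rh(X_i)-\pi_{Z_i}(h)\big)\Big\vert
\le\Gamma\ecc_{Z_i}(X_i).
\]
Now square and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $1\le k\le m$ let $I_k$ be the set of indices $j\le n$ in the $k$-th epoch,
so that $\vert I_k\vert\le k+1$. Let $S_k$ be the sum of the $f_j$ over
$I_1\cup\dots\cup I_k$, and $S_0=0$. Then
\begin{equation}\label{eq:split}
n\big(\widehat\pi_n(h)-\pi_{z^*}(h)\big)=S_m+D,
\qquad D:=\sum_{j=1}^n\big(\pi_{Z_j}(h)-\pi_{z^*}(h)\big).
\end{equation}

\textbf{The term $\E S_m^2$:}
For $i\in I_k$ let $T_i:=\sum_{j\in I_k,\,j\ge i}f_j$ and
$g_i:=\E[T_i\mid\cF_i]$. Lemma~\ref{lem:tail} says that $\E g_i^2\le c^2$.
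Expanding the square of $S_k=S_{k-1}+T_{t_k}$ gives
\[
S_k^2=S_{k-1}^2+2S_{k-1}T_{t_k}+\sum_{i\in I_k}\big(2f_iT_i-f_i^2\big).
\]
Since $S_{k-1}$ is $\cF_{t_k}$-measurable and $f_i$ is $\cF_i$-measurable, every
$T_i$ may be replaced by $g_i$ when we take expectations. By the Cauchy--Schwarz
inequality and $2f_ig_i-f_i^2\le g_i^2$ we obtain
\begin{equation}\label{eq:recursion}
\E S_k^2\le\E S_{k-1}^2+2c\,\big(\E S_{k-1}^2\big)^{1/2}+(k+1)\,c^2.
\end{equation}
It follows by induction that $\E S_k^2\le2k^2c^2$. Indeed, this holds for $k=0$,
and if it holds for $k-1$, then \eqref{eq:recursion} and $2\sqrt2\le3$ yield
\[
\E S_k^2\le\big(2(k-1)^2+3(k-1)+(k+1)\big)\,c^2=2k^2c^2.
\]
As $m^2\le2n$, we conclude that $\E S_m^2\le4nc^2$.

\textbf{The term $\E D^2$:}
We have $Z_j=Z_{t_k}$ for $j\in I_k$, so the Cauchy--Schwarz inequality gives
\[
\E D^2\le n\sum_{k=1}^m\vert I_k\vert\;
\E\vert\pi_{Z_{t_k}}(h)-\pi_{z^*}(h)\vert^2\le nB(m).
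\]

The triangle inequality in $L^2$, applied to \eqref{eq:split}, now proves the
first bound of the theorem. The second follows from
$4c\sqrt{B(m)}\le2c^2+2B(m)$.
\end{proof}

\end{document}
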